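\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_m}
\newcommand{\nm}[1]{\|#1\|_m}
\newcommand{\xo}{x^{\circ}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{An Inertial Incremental Aggregated Gradient Method\\ with the Optimal Rate on the High-Dimensional\\ Gaussian Lasso, for Every Delay Schedule}
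\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a Lasso problem with Gaussian data can be solved from the stale gradients of several workers. The dimension and the sample size grow proportionally, while the numbers of workers and iterations stay fixed. Let $p_n$ be the share of the data held by worker $n$, let $\tau_k^n$ be its delay, and put
\[
u_0=1,\qquad u_{k+1}=q\sum_n p_n\,u_{k-\tau_k^n},
\]
where $q\in(0,1)$ is computed from the distribution of the data and the regularizer. Every algorithm that reaches the data through gradient queries is at normalized squared distance at least $cu_k$ from the minimizer. An inertial variant of the Proximal Incremental Aggregated Gradient (PIAG) method, tuned to the distribution of the data, attains $Cu_k$. The constants depend neither on $k$ nor on the delays. Under nondegeneracy conditions, both bounds extend to other separable convex regularizers, with a subexponential loss in the lower bound if the regularizer is not piecewise linear-quadratic. As consequences, we obtain the exact optimal linear rates in this model for unequal delays, for the cyclic order and for local steps.

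\medskip\noindent\textbf{Keywords:} incremental aggregated gradient $\cdot$ inertial method $\cdot$ delays $\cdot$ average-case complexity $\cdot$ lower bound $\cdot$ approximate message passing
\end{abstract}

\section{Introduction}
We study the regularized least squares problem
\begin{equation}\label{eq:problem}
\text{minimize}_{\,x\in\R^d}\ \ \Phi(x)=\sum_{n=1}^N f_n(x)+h(x),\qquad
f_n(x)=\tfrac12\|A_nx-b_n\|^2,\quad h(x)=\sum_{j=1}^d h_0(x_j),
\end{equation}
where $h_0$ is convex and worker $n$ holds $m_n$ of the $m$ rows of data. The matrices $A_n$ are Gaussian, and $b_n=A_n\xo+\xi_n$. The coordinates of $\xo$ are independent copies of a random variable $X$, and the noise $\xi_n$ has variance $\sigma^2$ per coordinate. We let $d\to\infty$ with $m/d\to\delta$ and $m_n/m\to p_n$. The main example is the Lasso, $h_0=\lambda|\cdot|$, which is not strongly convex when $\delta<1$.

\subsection{The PIAG Method and Its Inertial Versions}
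In PIAG \cite{AFJ,FJ}, a master stores the last gradient received from each worker and computes
\[
x_{k+1}=\prox_{\alpha h}\Big(x_k-\alpha\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n})\Big).
\]
Zhang, Peng, Zhang and Zhu \cite{ZPZZ} added a heavy ball term and a Nesterov-like term to this iteration, and proved that the resulting iPIAG method converges linearly under quadratic growth. On a Gaussian Lasso problem shared by three workers, they observed that inertia gives a clear gain. Their bound does not explain the gain, since its convergence factor increases with both inertial parameters.

Later work has studied the worst case. With a common delay $\tau$ and condition number $\kappa$, span methods need of the order of $(\tau+1)\sqrt\kappa\log(1/\epsilon)$ iterations, and waiting for each gradient attains this order \cite{ASS}. G\"urb\"uzbalaban et al.\ \cite{DREAM} showed that the heavy ball and Nesterov methods with constant parameters lose their $\sqrt\kappa$ dependence under any fixed positive delay. They recovered it with a longer extrapolation and a step size proportional to $\tau^{-2}$. When workers hold different data, the worst-case time includes a term governed by the slowest worker \cite{TR}.

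These results leave open how fast the problems tested in \cite{ZPZZ} can be solved under a given pattern of delays, and whether an inertial method reaches that speed.

\subsection{Our Work and Contributions}
We answer both questions in the high-dimensional limit. The answer is the sequence
\begin{equation}\label{eq:u}
u_0=1,\qquad u_{k+1}=q\sum_{n=1}^N p_n\,u_{k-\tau_k^n},
\end{equation}
where $q$ is defined in \eqref{eq:q} and does not depend on the delays. For least squares, $q=1/\delta$, which equals $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$ for the limiting condition number $\kappa$. For the Lasso, $q$ is the predicted number of nonzero coordinates of the solution, divided by $m$.

Let $\cX$ be the solution set of \eqref{eq:problem}. For the Lasso with nonzero signal or noise, the following statements hold for each fixed $k$, with probability tending to one.
\begin{itemize}
\item Every algorithm based on gradient queries satisfies $\dist^2(x_k,\cX)/m\ge cu_k$ (Theorem~\ref{th:lower}). The algorithm may be randomized, nonlinear and discontinuous, and it may compute without limit between queries.
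\item An inertial variant of PIAG attains $\dist^2(x_k,\cX)/m\le Cu_k$ (Theorem~\ref{th:upper}). Its coefficients use the distribution of the data, and its proximal step may be modified during a bounded number of initial epochs. Its limiting step size and inertia do not depend on the delays.
\item The constants $c,C>0$ depend neither on $k$ nor on the delays, so \eqref{eq:u} gives exact optimal linear rates. With unequal constant delays, stale gradients are strictly better than waiting. With equal shares, the cyclic order has the best rate among all incremental orders, and local steps save at most a factor $N/(N-1)$ in communication rounds.
\end{itemize}
The two theorems are stated for general separable convex regularizers.

The closest earlier optimality results have no delays. Pedregosa and Scieur \cite{PS} found average-case optimal methods for unconstrained quadratics, within the class of polynomial methods. Celentano, Montanari and Wu \cite{CMW}, and Montanari and Wu \cite{MW}, bounded from below the error of first-order methods with Lipschitz updates in \emph{estimating $\xo$}. Our target is the minimizer, which depends on the matrices. Query lower bounds for arbitrary algorithms on random matrices appear in \cite{SER,BHSW}, where they determine orders of complexity. To our knowledge, Theorem~\ref{th:lower} is new for the Lasso even with one worker and no delay.

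Our method is an asynchronous form of approximate message passing (AMP) \cite{DMM}, and its inertia is the Onsager correction of that algorithm. Sequential, multi-matrix and partially updated forms of AMP appear in \cite{MKTZ,GB,RNR}. We use the Gaussian conditioning technique of \cite{Bol,BM11}, the idea of locating a minimizer by an AMP run \cite{BM12}, Gordon's inequality as applied in \cite{TOH,MM}, and a Hilbert space existence argument in the style of \cite{BK}. The main new step is in the lower bound. We run AMP \emph{after} an arbitrary algorithm, on the same matrices, and measure how much of the minimizer is made of Gaussian vectors that the algorithm has not seen.

Section~\ref{sec:method} defines schedules and the method. Section~\ref{sec:main} contains the assumptions, the lemmas and the two theorems. Section~\ref{sec:examples} solves \eqref{eq:u} in three cases, and Section~\ref{sec:conclusion} concludes.

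\subsection*{Notations}
\begin{itemize}
\item For vectors of any length, $\ip{a}{b}=a^\top b/m$. The associated norm and distance are $\nm{\cdot}$ and $\dist_m$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones.
\item Limits of random quantities are in probability as $d\to\infty$, with all iteration indices fixed. We write $a\simeq b$ if $\nm{a-b}=o(1)$, and ``w.h.p.'' for ``with probability tending to one''.
\item $Z$ is a standard normal variable independent of $X$. Scalar functions act on vectors coordinatewise.
\item $\prox_{\alpha h}(v)=\arg\min_x\{h(x)+\|x-v\|^2/(2\alpha)\}$. We abbreviate $k_n=k-\tau_k^n$.
\end{itemize}

\section{Inertial PIAG with the Onsager Correction}\label{sec:method}
We first specify what an algorithm knows at each time. The model is an instance of the graph oracle model of \cite{WWSMS}.

\begin{definition}[Schedule]\label{def:schedule}
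A schedule consists of sets $I_n\subseteq\{0,1,2,\dots\}$, the times at which worker $n$ is queried, and delays $\tau_k^n\in\{0,\dots,k\}$ with $k_n\in I_n$. Its views are
\[
\cV_0=\emptyset,\qquad \cV_{k+1}=\{(n,j):\ j\in I_n,\ j\le k_n\}.
\]
We require that
\begin{enumerate}[(S1)]
\item $\cV_j\subseteq\cV_k$ whenever $(n,j)\in\cV_k$;
\item $\cV_i\subseteq\cV_j$ whenever $i<j$ belong to the same set $I_n$.
\end{enumerate}
\end{definition}

Condition (S1) says that an answer travels with the information behind its query. Condition (S2) says that a worker forgets nothing. Both hold whenever $k-\tau_k^n$ is nondecreasing in $k$ for every $n$, as on the parameter server of \cite{AFJ,ZPZZ}. They also allow workers to act on different information, as they do with local steps. The delays need not be bounded. Since $\tau_0^n=0$, the first update has one gradient from each worker.

\begin{definition}[Admissible algorithm]
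At time $k$, an admissible algorithm produces an output $x_k$ and, for each $n$ with $k\in I_n$, a query point $y_k^n$. These are arbitrary measurable functions of an independent random seed and of the answers $\big(f_n(y_j^n),\nabla f_n(y_j^n)\big)$, $(n,j)\in\cV_k$. The functions may depend on $d$, $h$, the schedule and the distribution of the data.
\end{definition}

For a Lipschitz function $\phi:\R\to\R$ and $v>0$, put
\[
R(\phi,v)=\sigma^2+\frac1\delta\E\big(\phi(X+\sqrt vZ)-X\big)^2,\qquad
B(\phi,v)=\frac1\delta\E\,\phi'(X+\sqrt vZ).
\]
Take nondecreasing Lipschitz functions $\phi_k$ and a starting point $z_0$ with $\sigma^2+\nm{z_0-\xo}^2\to w_0$. Compute the deterministic scalars
\begin{equation}\label{eq:se}
v_k=\sum_n p_nw_{k_n},\qquad \eta_k=B(\phi_k,v_k),\qquad w_{k+1}=R(\phi_k,v_k).
\end{equation}
Starting from $y_0^n=z_0$ and $\alpha_0^n=1$, our method is
\begin{equation}\tag{iPIAG-O}
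\left.\begin{aligned}
z_{k+1}&=\phi_k\Big(\sum_n\big[p_nz_{k_n}-\alpha^n_{k_n}\nabla f_n(y^n_{k_n})\big]\Big),\\
\alpha^n_{k+1}&=1+\eta_k\alpha^n_{k_n},\\
y^n_{k+1}&=y^n_{k_n}+\big(z_{k+1}-y^n_{k_n}\big)/\alpha^n_{k+1}.
\end{aligned}\ \right\}
\end{equation}
Its output is $z_k$, and it is admissible by (S1). On a parameter server it stores a constant number of vectors per worker, as PIAG does. It needs no knowledge of future delays.

With the tuning of Theorem~\ref{th:upper}, and provided that $k_n\to\infty$ for every $n$, the iteration approaches the form
\begin{equation}\label{eq:limit}
z_{k+1}=\prox_{\alpha h}\Big(\sum_np_nz_{k_n}-\alpha\sum_n\nabla f_n(y^n_{k_n})\Big),\qquad
y^n_{k+1}=(1-\eta)z_{k+1}+\eta y^n_{k_n},
\end{equation}
with $\alpha(1-\eta)=1$. It is related to known methods as follows.
\begin{enumerate}[(i)]
\item With $h=0$ and no delay, \eqref{eq:limit} gives $y_{k+1}=y_k-\sum_n\nabla f_n(y_k)+\eta(y_k-y_{k-1})$, the heavy ball method.
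\item With no delay, iPIAG-O is AMP \cite{DMM}.
\item With $\eta=0$, \eqref{eq:limit} averages stale iterates along with stale gradients, as in \cite{MIM}.
\end{enumerate}

\section{Optimal Convergence of the Method}\label{sec:main}

\subsection{Assumptions}
\begin{assumption}\label{as:data}
The number $N$ is fixed, $m/d\to\delta\in(0,\infty)$, and $m_n/m\to p_n>0$. The entries of $A_n\in\R^{m_n\times d}$ have law $\mathcal N(0,1/m)$. The entries of $\xi_n$ have law $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. The entries of $\xo$ have the law of $X$, with $\E X^2<\infty$. All these entries are independent.
\end{assumption}

\begin{assumption}\label{as:h}
The function $h_0:\R\to(-\infty,\infty]$ is proper, closed and convex, and its domain is not a single point. In addition, at least one of the following holds:
\begin{enumerate}[(a)]
\item $h_0$ has a unique minimizer $\hat x$, and $\sigma^2+\E(X-\hat x)^2>0$;
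\item $\delta>1$ and $\sigma>0$.
\end{enumerate}
\end{assumption}

These two assumptions are in force throughout. Case (a) covers the Lasso with any $\lambda>0$ and any $\delta$, with or without noise, unless both signal and noise vanish. Case (b) covers noisy overdetermined least squares with any separable convex term.

Lemma~\ref{lem:fixed} below shows that there are $v_*>0$ and $\alpha>0$ such that $P=\prox_{\alpha h_0}$ satisfies
\begin{equation}\label{eq:fixed}
R(P,v_*)=v_*,\qquad \alpha\big(1-B(P,v_*)\big)=1 .
\end{equation}
We fix such a pair and define
\begin{equation}\label{eq:q}
U=X+\sqrt{v_*}Z,\qquad \eta=\frac1\delta\E P'(U),\qquad q=\frac1\delta\E\big[P'(U)^2\big].
\end{equation}
For the Lasso, $q=\eta=\mathbb P(|U|>\alpha\lambda)/\delta$. The next assumption is used only for the upper bound.

\begin{assumption}\label{as:notbayes}
$P(U)$ is not almost surely equal to $\E[X\mid U]$.
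\end{assumption}

We call $h_0$ \emph{piecewise linear-quadratic} if its domain is a finite union of intervals on each of which it is a polynomial of degree at most two. Then $P$ is piecewise affine with finitely many pieces. In this class, Assumption~\ref{as:notbayes} can fail only for ridge regression; see Corollary~\ref{cor:main}.

\subsection{Key Lemmas and Main Results}
\subsubsection{Key Lemmas}
The first two lemmas concern scalar quantities.

\begin{lemma}\label{lem:fixed}
The system \eqref{eq:fixed} has a solution. For any solution, $0<q\le\eta<1$. Put
\[
\theta=\sqrt{v_*}/\alpha,\qquad P_s=\prox_{(s/\theta)h_0},\qquad T(v)=R(P_{\sqrt v},v).
\]
Then $T$ is continuous and nondecreasing on $(0,\infty)$, $T(v_*)=v_*$, and $T(v)/v$ is strictly decreasing.
\end{lemma}

\begin{proof}
For square integrable functions $W$ of $(X,Z)$, define
\[
s(W)=\Big(\sigma^2+\frac{\E W^2}{\delta}\Big)^{1/2},\quad
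t(W)=\Big(s(W)-\frac{\E[ZW]}{\delta}\Big)_+,\quad
\mathcal J(W)=\frac{t(W)^2}{2}+\frac{\E h_0(X+W)}{\delta}.
\]
The functional $\mathcal J$ is proper, convex and lower semicontinuous on $L^2$. We check that its sublevel sets are bounded. In case (b), $t(W)\ge(\delta^{-1/2}-\delta^{-1})\|W\|_{L^2}$, and $h_0$ has an affine minorant. In case (a), $h_0$ grows at least linearly, so $\E|W|$ and $t(W)$ are bounded on a sublevel set. Choose $K$ with $\|Z1_{\{|Z|>K\}}\|_{L^2}\le\sqrt\delta/2$. Then $t(W)\ge\|W\|_{L^2}/(2\sqrt\delta)-K\E|W|/\delta$, which bounds $\|W\|_{L^2}$. Hence $\mathcal J$ has a minimizer $W$. Write $s=s(W)$ and $t=t(W)$.

We have $t>0$. In case (b) this follows from $s>\|W\|_{L^2}/\sqrt\delta$. In case (a), if $t=0$, then $t(\cdot)^2$ has zero derivative at $W$, because $t(\cdot)$ is Lipschitz. So $W$ minimizes $\E h_0(X+\cdot)$, which gives $W=\hat x-X$ and $t=s>0$, a contradiction.

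It follows that $s>0$ and that $t(\cdot)^2$ is differentiable at $W$. The optimality condition is $t(Z-W/s)\in\partial h_0(X+W)$ almost surely. Equivalently, $X+W=\prox_{\alpha h_0}(X+sZ)$ with $\alpha=s/t$. This is the first equation in \eqref{eq:fixed}, with $v_*=s^2$. Gaussian integration by parts gives $\E[ZW]/\delta=sB(P,v_*)$, which yields the second. For any solution, $\eta=1-1/\alpha<1$ and $0\le P'\le1$, and $P$ is not constant. Thus $0<q\le\eta<1$.

For $s>0$, let $W_s=P_s(X+sZ)-X$, so that $\theta(Z-W_s/s)\in\partial h_0(X+W_s)$. For $s<s'$, monotonicity of $\partial h_0$ gives $\big((s'/s)W_s-W_{s'}\big)(W_{s'}-W_s)\ge0$. So $W_{s'}$ lies between $W_s$ and $(s'/s)W_s$. Therefore $T$ is continuous and nondecreasing, and $T(v)/v$ is nonincreasing. If $\sigma>0$, the decrease is strict. If $\sigma=0$, we are in case (a). At $X\ne\hat x$ and $Z=(\hat x-X)/s$ we have $W_s=sZ$. Also $W_{s'}\ne s'Z$ there, since $X+s'Z$ does not minimize $h_0$. By continuity in $Z$, $|W_{s'}|<(s'/s)|W_s|$ with positive probability, so the decrease is again strict. Finally, $P_{\sqrt{v_*}}=P$ gives $T(v_*)=v_*$.
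\end{proof}

The function $\psi$ below measures the uncertainty in $P(U)$ when a part of the Gaussian noise, of variance $s$, is hidden. With $Z_1,Z_2$ standard normal and $X,Z_1,Z_2$ independent, put
\[
\psi(s)=\frac1\delta\,\E\operatorname{Var}\Big(P\big(X+\sqrt{v_*-s}\,Z_1+\sqrt s\,Z_2\big)\ \Big|\ X,Z_1\Big),\qquad 0\le s\le v_*,
\]
and put $\psi(s)=\psi(v_*)$ for $s>v_*$.

\begin{lemma}\label{lem:psi}
\begin{enumerate}[(i)]
\item Let $Z,Z'$ be jointly Gaussian standard normal variables, independent of $X$, and let $U'=X+\sqrt{v_*}Z'$. Then $\delta^{-1}\E(P(U)-P(U'))^2\le q\,\E(U-U')^2$.
\item The function $\psi$ is continuous, concave and nondecreasing.
\item Let $s_0=\psi(v_*)$ and $s_{j+1}=\psi(s_j)$. For each $\epsilon\in(0,1)$ there is $c>0$ such that $s_j\ge c(1-\epsilon)^jq^j$ for all $j$. If $h_0$ is piecewise linear-quadratic, $\epsilon=0$ is allowed.
\end{enumerate}
\end{lemma}

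\begin{proof}
Expand $P(U)=\sum_{j\ge0}a_j(X)\mathsf H_j(Z)$ in orthonormal Hermite polynomials, and put $\omega_j=\E a_j(X)^2/\delta$. Since $\mathsf H_j'=\sqrt j\,\mathsf H_{j-1}$, we have $\sum_jj\omega_j=qv_*$. If $Z$ and $Z'$ have correlation $\varrho\in[-1,1]$, then
\[
\frac1\delta\E(P(U)-P(U'))^2=2\sum_{j\ge1}\omega_j(1-\varrho^j)\le2(1-\varrho)\sum_{j\ge1}j\omega_j=q\,\E(U-U')^2 .
\]
This proves (i). Taking $\varrho=1-s/v_*$ gives $\psi(s)=\sum_{j\ge1}\omega_j[1-(1-s/v_*)^j]$ on $[0,v_*]$. This proves (ii), and it shows that $0<\psi(s)\le qs$ for $s>0$ and $\psi'(0)=q$. Hence $0<s_j\le q^jv_*$ and $s_{j+1}/s_j\to q$, which proves (iii) for $\epsilon>0$.

For the same $\varrho$, the expansion of $P'$ gives
\[
\psi'(s)=\frac1\delta\E[P'(U)P'(U')]=q-\frac1{2\delta}\E\big(P'(U)-P'(U')\big)^2 .
\]
The variable $(U+U')/2$ is independent of $U-U'$ and has a density bounded by $(\pi v_*)^{-1/2}$. So a given point lies between $U$ and $U'$ with probability $O(\sqrt s)$. If $P$ has finitely many affine pieces, it follows that $\psi(s)\ge qs(1-O(\sqrt s))$. Since $\sum_j\sqrt{s_j}<\infty$, the product $\prod_j s_{j+1}/(qs_j)$ is positive.
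\end{proof}

Next we describe a Gaussian matrix as it is seen through finitely many adaptive products. Let $\cF_0$ be generated by $\xo$, the vectors $\xi_n$ and the seed. A \emph{probing} consists of a fixed number of steps, each of a prescribed type. Step $i$ multiplies a vector by $A_n$, in which case we write $i\in\cR_n$, or by $A_n^\top$, in which case we write $i\in\cL_n$. The vector is any measurable function of $\cF_0$ and the earlier products.

Within each type, apply the Gram--Schmidt process to obtain vectors $e_i$ that are orthonormal for $\ip{\cdot}{\cdot}$. If a vector lies in the span already built, use the first coordinate vector outside that span instead. Let
\[
V_n=\operatorname{span}\{e_i:i\in\cR_n\}\subseteq\R^d,\qquad V_n'=\operatorname{span}\{e_i:i\in\cL_n\}\subseteq\R^{m_n}.
\]

\begin{lemma}\label{lem:probe}
On an enlarged probability space there are standard Gaussian vectors $\zeta_i$, in $\R^{m_n}$ for $i\in\cR_n$ and in $\R^d$ for $i\in\cL_n$, with the following properties. Let $\cF_i=\sigma(\cF_{i-1},\zeta_i)$. Then $\zeta_i$ is independent of $\cF_{i-1}$, and the first $i$ products are $\cF_i$-measurable. Moreover, with
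\[
G_nx=\sum_{i\in\cR_n}\ip{e_i}{x}\zeta_i,\qquad H_nr=\sum_{i\in\cL_n}\ip{e_i}{r}\zeta_i,
\]
we have
\begin{equation}\label{eq:split}
A_nx\simeq G_nx+H_n^\top x,\qquad A_n^\top r\simeq H_nr+G_n^\top r
\end{equation}
for all random $x\in V_n$ and $r\in V_n'$ with $\nm x$ and $\nm r$ bounded in probability.
\end{lemma}

\begin{proof}
Let $\Pi_n$ and $\Pi_n'$ project onto the parts of $V_n$ and $V_n'$ built before step $i$. We maintain two properties by induction. First, $A_n\Pi_n$ and $\Pi_n'A_n$ are $\cF_{i-1}$-measurable. Second, given $\cF_{i-1}$, the blocks $(I-\Pi_n')A_n(I-\Pi_n)$ are distributed as the same blocks of fresh independent copies of the matrices.

If $i\in\cR_n$, put $\zeta_i=(I-\Pi_n')A_ne_i+\Pi_n'\tilde\zeta_i$, where $\tilde\zeta_i$ is an auxiliary independent standard Gaussian vector. The first term is a multiple of one column of the unexplored block, written in an $\cF_{i-1}$-measurable orthonormal basis. By rotation invariance, given $\cF_{i-1}$, the vector $\zeta_i$ is standard Gaussian and independent of the other columns and blocks. Also $A_ne_i=\Pi_n'A_ne_i+(I-\Pi_n')\zeta_i$ is $\cF_i$-measurable. The case $i\in\cL_n$ is symmetric, so the induction continues.

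Let $i\in\cR_n$ and $l\in\cL_n$ with $l<i$. The vector $A_n^\top e_l-\zeta_l$ lies in a part of $V_n$ orthogonal to $e_i$. Hence $\ip{e_l}{A_ne_i}=\ip{\zeta_l}{e_i}$, and
\[
A_ne_i=\zeta_i+\sum_{l\in\cL_n,\ l<i}\big(\ip{\zeta_l}{e_i}-\ip{e_l}{\zeta_i}\big)e_l .
\]
This differs from $(G_n+H_n^\top)e_i$ by a combination of the $e_l$ whose coefficients are, up to sign, $\ip{e_l}{\zeta_i}$ for $l<i$ and $\ip{\zeta_l}{e_i}$ for $l>i$. Each coefficient pairs a Gaussian vector with an earlier unit vector, so it has law $\mathcal N(0,1/m)$. The first relation follows by linearity, and the second by symmetry.
\end{proof}

We shall use two laws of large numbers. For $i,l\in\cR_n$, we have $\ip{\zeta_i}{\zeta_l}\to p_n1_{\{i=l\}}$ and $\ip{\zeta_i}{\xi_n}\to0$. Also $\nm{\xi_n}^2\to p_n\sigma^2$. So for $x\in V_n$ as in Lemma~\ref{lem:probe},
\begin{equation}\label{eq:lln1}
\begin{gathered}
G_n^\top(\xi_n-G_nx)\simeq-p_nx,\qquad \nm{G_nx}^2=p_n\nm x^2+o(1),\\
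\nm{\xi_n-G_nx}^2=p_n(\sigma^2+\nm x^2)+o(1).
\end{gathered}
\end{equation}
Next let $\cL=\bigcup_n\cL_n$, and write $\zeta c=\sum_{i\in\cL}c_i\zeta_i$ for $c\in\R^{\cL}$. The rows of $(\xo,(\zeta_i)_{i\in\cL})$ are independent copies of $(X,\Gamma)$, where $\Gamma$ is a standard Gaussian vector independent of $X$. Let $\varphi$ be pseudo-Lipschitz, meaning that $|\varphi(a)-\varphi(b)|\le K(1+\|a\|+\|b\|)\|a-b\|$ for some $K$. Then
\begin{equation}\label{eq:lln2}
\frac1m\sum_{j=1}^d\varphi\big(\xo_j,(\zeta c)_j,(\zeta c')_j\big)=\frac1\delta\E\varphi(X,\Gamma^\top c,\Gamma^\top c')+o(1)
\end{equation}
uniformly for $c,c'$ in a bounded set. Indeed, this holds on every finite net, and both sides are Lipschitz in $(c,c')$ with constants bounded in probability. By uniformity, \eqref{eq:lln2} also applies to random coefficients that are bounded in probability, the expectation being taken over $(X,\Gamma)$ only.

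By a \emph{run} we mean iPIAG-O with all $v_k>0$, started from $z_0=c_0\mathbf 1$ or from $z_0=\xo+c_0\mathbf 1$, where $c_0$ is a constant. Put $\Delta_k=z_k-\xo$ and $r_k^n=\alpha_k^n(b_n-A_ny_k^n)$. The iteration becomes
\begin{equation}\label{eq:amp}
\begin{gathered}
z_{k+1}=\phi_k(a_k),\qquad a_k=\sum_n\big(p_nz_{k_n}+A_n^\top r^n_{k_n}\big),\\
r_0^n=\xi_n-A_n\Delta_0,\qquad r^n_{k+1}=\xi_n-A_n\Delta_{k+1}+\eta_kr^n_{k_n}.
\end{gathered}
\end{equation}
A probing \emph{contains} the run up to time $K$ if its products include $A_n\Delta_k$ and $A_n^\top r_k^n$ for all $n$ and all $k\le K$. The next lemma holds whatever other products the probing includes.

\begin{lemma}\label{lem:run}
Suppose that a probing contains a run up to time $K$. For $k\le K$, define $c^k\in\R^{\cL}$ by $c^k_i=\ip{e_i}{r^n_{k_n}}$ for $i\in\cL_n$. Then
\begin{gather}
\sigma^2+\nm{\Delta_k}^2\to w_k,\qquad r_k^n\simeq\xi_n-G_n\Delta_k,\label{eq:run1}\\
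a_k\simeq\xo+\zeta c^k,\qquad \|c^k\|^2\to v_k.\label{eq:run2}
\end{gather}
\end{lemma}

\begin{proof}
Since $\Delta_0$ is $\cF_0$-measurable, $H_n^\top\Delta_0\simeq0$. So \eqref{eq:split} gives \eqref{eq:run1} for $k=0$. Suppose that \eqref{eq:run1} holds up to time $k$. By \eqref{eq:split} and \eqref{eq:lln1},
\[
A_n^\top r^n_{k_n}\simeq H_nr^n_{k_n}-p_n\Delta_{k_n},\qquad \nm{r^n_{k_n}}^2\to p_nw_{k_n}.
\]
Summing over $n$ gives \eqref{eq:run2}, because $r^n_{k_n}\in V_n'$.

Hence $\Delta_{k+1}\simeq\phi_k(\xo+\zeta c^k)-\xo$, and \eqref{eq:lln2} gives $\sigma^2+\nm{\Delta_{k+1}}^2\to R(\phi_k,v_k)=w_{k+1}$. By \eqref{eq:lln2} and Gaussian integration by parts, for $i\in\cL$,
\[
\ip{\zeta_i}{\Delta_{k+1}}=B(\phi_k,\|c^k\|^2)\,c_i^k+o(1)=\eta_kc_i^k+o(1).
\]
Here we used that $B(\phi,v)=\E[Z\phi(X+\sqrt vZ)]/(\delta\sqrt v)$ is continuous in $v>0$. Thus $H_n^\top\Delta_{k+1}\simeq\eta_kr^n_{k_n}$. If $k<K$, insert this and \eqref{eq:split} into \eqref{eq:amp}. The term $\eta_kr^n_{k_n}$ cancels, and $r^n_{k+1}\simeq\xi_n-G_n\Delta_{k+1}$.
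\end{proof}

The \emph{reference run} has no delays, uses $\phi_t=P$ for all $t$, and starts from $\bar z_0=\xo+\sqrt{\delta(v_*-\sigma^2)}\,\mathbf 1$. We mark its quantities with a bar. By \eqref{eq:fixed}, $\bar w_t=\bar v_t=v_*$ and $\bar\eta_t=\eta$ for all $t$. This run uses $\xo$ and serves only in the proofs.

\begin{lemma}\label{lem:contract}
If a run has $v_k=v_*$ and $\phi_k=P$, then for every $t\ge0$,
\[
\nm{z_{k+1}-\bar z_{t+1}}^2\le q\sum_np_n\nm{z_{k_n}-\bar z_t}^2+o(1).
\]
In particular, $\nm{\bar z_{t+1}-\bar z_t}^2\le4v_*q^t+o(1)$.
\end{lemma}

\begin{proof}
Take a probing that contains both runs. By \eqref{eq:run1} and \eqref{eq:lln1},
\[
\|c^k-\bar c^{\,t}\|^2=\sum_n\nm{r^n_{k_n}-\bar r^n_t}^2=\sum_np_n\nm{z_{k_n}-\bar z_t}^2+o(1).
\]
Rescaling $c^k$ and $\bar c^{\,t}$ to have squared norm exactly $v_*$ changes them by $o(1)$. Now apply \eqref{eq:run2}, \eqref{eq:lln2} and Lemma~\ref{lem:psi}(i). The last claim follows by induction, applying the first to the reference run itself and starting from $\nm{\bar z_1-\bar z_0}\le\nm{\bar\Delta_1}+\nm{\bar\Delta_0}$.
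\end{proof}

To show that the reference run approaches the minimizers, we use the following case of Gordon's inequality \cite{TOH}. Let $M$, $g$ and $g'$ be a matrix and two vectors with independent standard normal entries. For any finite set $S$, any function $\chi:S\to\R$ and any $c\in\R$,
\begin{equation}\label{eq:gordon}
\mathbb P\Big(\min_{w\in S}\{\|Mw\|+\chi(w)\}<c\Big)\le2\,\mathbb P\Big(\min_{w\in S}\{\|g\|\,\|w\|-w^\top g'+\chi(w)\}\le c\Big).
\end{equation}
The inequality extends to infima over any set $S$. To see this, take increasing finite subsets whose union is dense in the graph of $\chi$.

\begin{lemma}\label{lem:min}
For every $\epsilon>0$ and every sufficiently large fixed $t$, w.h.p.\ the set $\cX$ is nonempty and $\sup_{x\in\cX}\nm{x-\bar z_t}\le\epsilon$.
\end{lemma}

\begin{proof}
For $s>0$, define
\[
\ell(s)=-\frac{\theta^2}2+\frac{\theta s}2+\frac{\theta\sigma^2}{2s}+\frac1\delta\E\min_{w\in\R}\Big\{h_0(X+w)-\theta Zw+\frac{\theta w^2}{2s}\Big\}.
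\]
The inner minimum is attained at the variable $W_s$ from the proof of Lemma~\ref{lem:fixed}. Its absolute value is at most a constant times $1+X^2+Z^2$. Differentiation gives $\ell'(s)=\frac\theta2\big(1-T(s^2)/s^2\big)$, so $\sqrt{v_*}$ is the unique minimizer of $\ell$. By \eqref{eq:fixed} and integration by parts, the minimum value is $\ell_*=\theta^2/2+\E h_0(P(U))/\delta$.

\emph{A lower bound on spheres.} Fix $r>0$ and put $s=\sqrt{\sigma^2+r^2}$. For $\nm w=r$, the stacked residual at $\xo+w$ can be written as $M\tilde w$. Here $M$ is an $m\times(d+1)$ standard Gaussian matrix, and $\tilde w=(w/\sqrt m,\sigma)$ has Euclidean norm $s$. Therefore
\[
\frac{\Phi(\xo+w)}m\ge\frac{\theta}{\sqrt m}\|M\tilde w\|-\frac{\theta^2}2+\frac{h(\xo+w)}m .
\]
The corresponding expression on the right of \eqref{eq:gordon} is
\[
\theta s-\frac{\theta^2}2+\frac1m\sum_{j=1}^d\big[h_0(\xo_j+w_j)-\theta g_j'w_j\big]+o(1),
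\]
uniformly on the sphere. Add $\frac\theta{2s}(\nm w^2+\sigma^2-s^2)=0$ and minimize over each $w_j$ separately. By the law of large numbers, the result is $\ell(s)+o(1)$. Hence
\begin{equation}\label{eq:sphere}
\inf_{\nm{x-\xo}=r}\Phi(x)/m\ge\ell\big(\sqrt{\sigma^2+r^2}\big)-o(1).
\end{equation}

\emph{The value along the reference run.} Stack the vectors $\bar r_t^n$ into $\bar r_t$. By \eqref{eq:amp}, the residual at $\bar z_{t+1}$ is $(1-\eta)\bar r_{t+1}+\eta(\bar r_{t+1}-\bar r_t)$. By \eqref{eq:lln1} and Lemmas~\ref{lem:run} and~\ref{lem:contract}, its norm $\nm\cdot$ is at most $\theta+2\sqrt{v_*q^t}+o(1)$. The function $h_0\circ P$ is pseudo-Lipschitz, since it equals the Moreau envelope of $h_0$ minus $(u-P(u))^2/(2\alpha)$. So \eqref{eq:run2} and \eqref{eq:lln2} give $h(\bar z_{t+1})/m\to\E h_0(P(U))/\delta$. Consequently,
\begin{equation}\label{eq:value}
\Phi(\bar z_{t+1})/m\le\ell_*+O(q^{t/2})+o(1).
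\end{equation}

\emph{Conclusion.} Put $r_*=\sqrt{v_*-\sigma^2}$, which is positive because $P$ is not constant. Fix $\epsilon'\in(0,r_*)$. By \eqref{eq:sphere}, there is $\gamma>0$ such that w.h.p.\ the closed convex set $\mathcal S=\{\Phi/m\le\ell_*+\gamma\}$ misses the two spheres of radii $r_*\pm\epsilon'$ about $\xo$. For large $t$, by \eqref{eq:value} and \eqref{eq:run1}, w.h.p.\ $\bar z_t$ belongs to $\mathcal S$ and lies between these spheres. Then all of $\mathcal S$ lies between them, so $\mathcal S$ is compact and $\emptyset\ne\cX\subseteq\mathcal S$. The midpoint of any $x,x'\in\mathcal S$ is in $\mathcal S$, so the parallelogram law gives
\[
\nm{x-x'}^2\le4(r_*+\epsilon')^2-4(r_*-\epsilon')^2=16r_*\epsilon'.
\]
Choose $\epsilon'$ with $16r_*\epsilon'\le\epsilon^2$.
\end{proof}

The last lemma says that the contribution of unseen Gaussian vectors cannot be predicted.

\begin{lemma}\label{lem:fresh}
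In a probing, fix a step $i_0\ge0$. Let $S\subseteq\R^d$ be spanned by a fixed number of $\cF_{i_0}$-measurable vectors. Let $c\in\R^{\cL}$ be any random vector with $\|c\|^2\to v_*$. Then
\[
\dist_m^2\big(P(\xo+\zeta c)-\xo,\ S\big)\ge\psi\Big(\sum_{i\in\cL,\ i>i_0}c_i^2\Big)-o(1).
\]
\end{lemma}

\begin{proof}
First let $c$ be deterministic with $\|c\|^2=v_*$. Write $P(\xo+\zeta c)=\mu+Y$, where $\mu$ is the conditional mean given $\cF_{i_0}$. Let $S'$ be the span of $S$, $\xo$ and $\mu$. Given $\cF_{i_0}$, the coordinates of $Y$ are independent and centered, with variances at most $v_*$. So the projection $\Pi$ onto $S'$ satisfies $\E\nm{\Pi Y}^2=O(1/m)$. The squared distance in the statement is therefore at least $\dist_m^2(Y,S')=\nm Y^2-o(1)$. Unconditionally, the coordinates of $Y$ are independent and identically distributed, and $\nm Y^2\to\psi(\sum_{i>i_0}c_i^2)$.

The distance is Lipschitz in $c$, with a constant bounded in probability, and $\psi$ is uniformly continuous. Passing through finite nets, the bound holds uniformly on the sphere $\|c\|^2=v_*$. It thus holds for any random $c$ that approaches this sphere.
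\end{proof}

\subsubsection{Main Results}

\begin{theorem}[Lower bound]\label{th:lower}
Suppose that Assumptions~\ref{as:data} and~\ref{as:h} hold, and let $\epsilon\in(0,1)$. There is $c>0$, depending only on $\epsilon$, $\delta$, $\sigma$, $h_0$ and the law of $X$, with the following property. For every schedule, every admissible algorithm and every fixed $k$,
\[
\frac1m\dist^2(x_k,\cX)\ge c\,(1-\epsilon)^k\,u_k\qquad\text{w.h.p.}
\]
If $h_0$ is piecewise linear-quadratic, the same holds with $\epsilon=0$. The bound remains true if the algorithm is also given $\xo$ and $\xi_1,\dots,\xi_N$.
\end{theorem}

\begin{proof}
Define
\[
D_0=\psi(v_*),\qquad D_{k+1}=\psi\Big(\sum_np_nD_{k_n}\Big).
\]
Let $\cT_k$ be generated by $\cF_0$ and the products
\begin{equation}\label{eq:old}
A_n(y_j^n-\xo),\qquad A_n^\top(b_n-A_ny_j^n),\qquad (n,j)\in\cV_k .
\end{equation}
These determine the answers in $\cV_k$, so $x_k$ and $y_k^n$ are $\cT_k$-measurable. We prove the following claim by induction on $k$.

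\medskip\noindent\emph{Claim.} If $t\ge k$ and $S$ is spanned by a fixed number of $\cT_k$-measurable vectors, then $\dist_m^2(\bar\Delta_{t+1},S)\ge D_k-o(1)$.

\medskip
The claim does not refer to a probing, so we may use a different probing for each $k$ and $t$. For $k=0$, take one that contains the reference run, and apply \eqref{eq:run2} and Lemma~\ref{lem:fresh} with $i_0=0$.

Suppose that the claim holds up to $k$. Let $t\ge k+1$, and let $S$ be as in the claim for $k+1$. Form a probing in two parts. The first part performs the products \eqref{eq:old} for $(n,j)\in\cV_{k+1}$, in increasing order of $j$. This is a valid probing by (S1). Call its steps \emph{old}, and let $i_0$ be the last of them, so that $\cT_{k+1}\subseteq\cF_{i_0}$. The second part performs the reference run up to time $t$. Call its steps \emph{new}. Let $V_n^{\rm old}$ and $V_n'^{\,\rm old}$ be the spans of the old vectors $e_i$ with $i\in\cR_n$ and $i\in\cL_n$, respectively.

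By Lemma~\ref{lem:run}, $\bar\Delta_{t+1}\simeq P(\xo+\zeta\bar c^{\,t})-\xo$. The entries of $\bar c^{\,t}$ are the coordinates of the vectors $\bar r_t^n\in V_n'$. Hence Lemma~\ref{lem:fresh} gives
\begin{equation}\label{eq:step1}
\dist_m^2(\bar\Delta_{t+1},S)\ge\psi\Big(\sum_n\dist_m^2\big(\bar r^n_t,V_n'^{\,\rm old}\big)\Big)-o(1).
\end{equation}

Let $S_n$ be the span of $V_n'^{\,\rm old}$, $\xi_n$ and the old vectors $\zeta_i$ with $i\in\cR_n$. It is $\cF_{i_0}$-measurable and has bounded dimension. So each new $\zeta_i$ with $i\in\cR_n$ has a projection $\simeq0$ on $S_n$. By \eqref{eq:run1},
\[
\bar r_t^n\simeq(\text{an element of }S_n)-\sum_{i\in\cR_n,\ i>i_0}\ip{e_i}{\bar\Delta_t}\,\zeta_i .
\]
Since $\bar\Delta_t\in V_n$, we obtain
\begin{equation}\label{eq:step2}
\dist_m^2\big(\bar r^n_t,V_n'^{\,\rm old}\big)\ge\dist_m^2(\bar r_t^n,S_n)=p_n\dist_m^2\big(\bar\Delta_t,V_n^{\rm old}\big)+o(1).
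\end{equation}

The space $V_n^{\rm old}$ is determined by the vectors $y_j^n-\xo$ with $j\in I_n$ and $j\le k_n$. By (S2), all of them are $\cT_{k_n}$-measurable. Since $t-1\ge k_n$, the induction hypothesis gives $\dist_m^2(\bar\Delta_t,V_n^{\rm old})\ge D_{k_n}-o(1)$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves the claim for $k+1$.

Apply the claim with $S=\operatorname{span}\{x_k-\xo\}$. It gives $\nm{x_k-\bar z_{t+1}}^2\ge D_k-o(1)$. By Lemma~\ref{lem:min}, we can fix $t$ so large that w.h.p.\ every minimizer is within $\sqrt{D_k}/4$ of $\bar z_{t+1}$. Thus $\dist_m^2(x_k,\cX)\ge D_k/2$ w.h.p.

It remains to compare $D_k$ with $u_k$. Define probability distributions $\pi_k$ on $\{0,\dots,k\}$ by $\pi_0(0)=1$ and $\pi_{k+1}(j+1)=\sum_np_n\pi_{k_n}(j)$. Then $u_k=\sum_j\pi_k(j)q^j$. Since $\psi$ is concave and nondecreasing, Jensen's inequality and induction give $D_k\ge\sum_j\pi_k(j)s_j$, with $s_j$ as in Lemma~\ref{lem:psi}. Part (iii) of that lemma completes the proof.
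\end{proof}

For the upper bound, we count completed epochs by $E_0=0$ and $E_{k+1}=1+\min_nE_{k_n}$.

\begin{theorem}[Upper bound]\label{th:upper}
Suppose that Assumptions~\ref{as:data}--\ref{as:notbayes} hold. There are constants $c_0$, $C$, $J$ and nondecreasing Lipschitz functions $\phi^v$, $v\ge v_*$, none depending on the schedule, with the following property. For every schedule and every fixed $k$, iPIAG-O with $z_0=c_0\mathbf 1$ and $\phi_k=\phi^{v_k}$ satisfies
\[
\frac1m\dist^2(z_k,\cX)\le C\,u_k\qquad\text{w.h.p.}
\]
The constant $C$ depends only on $\delta$, $\sigma$, $h_0$, the law of $X$ and $p_{\min}=\min_np_n$. Moreover:
\begin{enumerate}[(i)]
\item Whenever $E_{k+1}>J$, we have $\phi_k=\prox_{\alpha h_0}$, $\eta_k=\eta$ and $\alpha^n_{k+1}-\alpha=\eta(\alpha^n_{k_n}-\alpha)$.
\item If $\alpha$ does not minimize $a\mapsto R(\prox_{ah_0},v_*)$ over $a>0$, then every $\phi^v$ can be taken of the form $\prox_{ah_0}$.
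\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Choice of the functions.} The posterior mean $u\mapsto\E[X\mid U=u]$ is smooth and nondecreasing. By Assumption~\ref{as:notbayes}, its value of $R(\cdot,v_*)$ is below $R(P,v_*)=v_*$. Clip its argument to a large interval. By dominated convergence, this gives a nondecreasing Lipschitz function $\phi^\circ$ with $R(\phi^\circ,v_*)<v_*$. Choose $\epsilon>0$ such that $R(\phi^\circ,v)<v_*$ for all $v\in[v_*,v_*+\epsilon]$.

By Lemma~\ref{lem:fixed}, $v_*\le T(v)<v$ for $v>v_*$. For $v>v_*+\epsilon$, put $\phi^v=P_{\sqrt v}$. For $v\in[v_*,v_*+\epsilon]$, put $\phi^v=(1-t)P_{\sqrt v}+t\phi^\circ$, where $t\in[0,1]$ is the smallest number with $R(\phi^v,v)=v_*$. Such a $t$ exists by continuity, and $\phi^{v_*}=P$. In case (ii), take for $\phi^\circ$ a proximal map with $R(\phi^\circ,v_*)<v_*$, and interpolate between the two step sizes instead of between the two functions.

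Choose $c_0$ such that $w_0=\sigma^2+\E(c_0-X)^2/\delta\ge v_*$. By compactness, there is $\gamma>0$ such that
\[
v_*\le R(\phi^v,v)\le\max\{v_*,v-\gamma\}\qquad\text{for all }v\in[v_*,w_0].
\]
Induction in \eqref{eq:se} gives $v_*\le w_k\le\max\{v_*,w_0-\gamma E_k\}$. Put $J=\lceil(w_0-v_*)/\gamma\rceil$. If $E_{k+1}>J$, then $E_{k_n}\ge J$ for all $n$, so $v_k=v_*$. This proves (i), since $\alpha=1+\eta\alpha$.

\emph{The error.} Put $C'=4w_0(qp_{\min})^{-J}$. We show by induction on $k$ that
\begin{equation}\label{eq:upper}
\nm{z_k-\bar z_t}^2\le C'u_k+o(1)\qquad\text{for every fixed }t\ge k .
\end{equation}
The recursion \eqref{eq:u} gives $u_k\ge(qp_{\min})^{E_k}$. By \eqref{eq:run1}, the left side of \eqref{eq:upper} is at most $4w_0+o(1)$. So \eqref{eq:upper} holds whenever $E_k\le J$, and in particular for $k=0$. If $E_{k+1}>J$ and $t\ge k$, Lemma~\ref{lem:contract} and the induction hypothesis give
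\[
\nm{z_{k+1}-\bar z_{t+1}}^2\le C'q\sum_np_nu_{k_n}+o(1)=C'u_{k+1}+o(1).
\]
This proves \eqref{eq:upper}. Taking $t$ large in Lemma~\ref{lem:min} yields the theorem with $C=2C'$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:h} hold. Let $h_0$ be piecewise linear-quadratic, but not a strongly convex quadratic polynomial on $\R$. Then there are $c,C>0$ such that, for every schedule and every fixed $k$, each admissible algorithm satisfies $\dist_m^2(x_k,\cX)\ge cu_k$ w.h.p., and iPIAG-O satisfies $\dist_m^2(z_k,\cX)\le Cu_k$ w.h.p. The condition on $h_0$ holds for the Lasso, the nonnegative Lasso, the elastic net and least squares.
\end{corollary}

\begin{proof}
Only Assumption~\ref{as:notbayes} needs checking. If it fails, the piecewise affine map $P$ equals the smooth posterior mean, so $P$ is affine with slope in $(0,1]$. Slope one gives $\E(P(U)-X)^2\ge v_*$, which exceeds the error of the best affine estimator of $X$. A smaller slope means that $h_0$ is a strongly convex quadratic polynomial on $\R$.
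\end{proof}

\begin{remark}
\begin{itemize}
\item For general $h_0$ under Assumptions~\ref{as:data}--\ref{as:notbayes}, the two theorems still have the same exponential rate, because $\epsilon$ is arbitrary.
\item There are finitely many schedules up to time $k$. By a union bound, both theorems hold for all of them at once, with one algorithm per schedule in Theorem~\ref{th:lower}. The delays may therefore be random or depend on the data, with $u_k$ computed from the realized delays.
\end{itemize}
\end{remark}

\section{Examples}\label{sec:examples}
In the setting of Corollary~\ref{cor:main}, $u_k$ is the optimal squared error up to constant factors. We now compute its rate for three kinds of schedules. We write $u_k\asymp\rho^k$ if the ratio stays between two positive constants.

\subsection{Unequal Delays}
\begin{corollary}\label{cor:delay}
Let every worker be queried at every time, with $\tau_k^n=\min\{k,\tau_n\}$. Put $\bar\tau=\sum_np_n\tau_n$ and $\tau=\max_n\tau_n$. Then $u_k\asymp\rho^k$, where $\rho\in(0,1)$ is the unique solution of
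\[
q\sum_np_n\rho^{-(1+\tau_n)}=1 .
\]
We have $q^{1/(1+\bar\tau)}\le\rho\le q^{1/(1+\tau)}$, with strict inequalities unless all delays are equal. For fixed shares and delays, $\log\rho/\log q\to1/(1+\bar\tau)$ as $q\to1$.
\end{corollary}

\begin{proof}
For $k\ge\tau$, the ratio $u_{k+1}/\rho^{k+1}$ is a convex combination of earlier ratios, so $u_k\asymp\rho^k$. The two bounds follow from Jensen's inequality and from $\tau_n\le\tau$. With $x=\log(1/\rho)$, the equation reads $\log(1/q)=\log\sum_np_ne^{x(1+\tau_n)}=x(1+\bar\tau)+O(x^2)$, which gives the limit.
\end{proof}

An algorithm that waits for the slowest worker has in effect the delay $\tau$ for every worker, so its factor is at least $q^{1/(1+\tau)}$. Using stale gradients is thus strictly faster when the delays differ. On ill-conditioned problems, where $q$ is close to one, the gain approaches $(1+\tau)/(1+\bar\tau)$. This ratio can be arbitrarily large.

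\subsection{Cyclic and Random Orders}
\begin{corollary}\label{cor:order}
Let $N\ge2$ and $p_n=1/N$. Suppose that at each time $k\ge1$ one worker is queried and answers at once.
\begin{enumerate}[(i)]
\item The cyclic order minimizes $u_k$ for every $k$. It has $u_k\asymp\rho^k$, where $\frac qN\sum_{j=1}^N\rho^{-j}=1$, and $q^{2N/(N+1)}<\rho^N<q$.
\item If the workers are chosen independently and uniformly, the mean of $u_{k+1}$ is $q\big(1-\frac{1-q}N\big)^k$. Its factor per $N$ steps is larger than $q$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $k_n$ is nondecreasing in $k$, so $u_k$ is nonincreasing by induction. The positive numbers among $k_1,\dots,k_N$ are distinct. Hence
\[
u_{k+1}\ge\frac qN\sum_{j=0}^{N-1}u_{\max\{k-j,0\}},
\]
with equality for the cyclic order. Induction shows that this order is optimal. Its recursion is that of Corollary~\ref{cor:delay} with delays $0,\dots,N-1$, which proves (i).

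For (ii), put $\Sigma_k=\sum_nu_{k_n}$, so that $u_{k+1}=q\Sigma_k/N$. Step $k+1$ replaces a uniformly chosen term of this sum by $u_{k+1}$. Thus $\E[\Sigma_{k+1}\mid\text{past}]=(1-1/N+q/N)\Sigma_k$, with $\Sigma_0=N$. The last statement is Bernoulli's inequality.
\end{proof}

Full gradients have the optimal factor $q$ per pass over the data. For $N=3$ and $q=0.9$, the factors per pass are about $0.855$ for the cyclic order, $0.9$ for full gradients, and $0.903$ for the mean over random orders. This differs from the worst case over finite sums, where randomization lowers the complexity \cite{WS}.

\subsection{Local Steps}
\begin{corollary}\label{cor:local}
Let $N\ge2$ and $p_n=1/N$. Suppose that in each round every worker makes a fixed number $K$ of successive queries. For each query it sees all answers from earlier rounds and its own earlier answers. Then the optimal factor per round is
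\[
\rho_K=\rho_\infty+(1-\rho_\infty)\Big(\frac qN\Big)^K,\qquad\text{where}\quad\rho_\infty=\frac{q(N-1)}{N-q}\ge q^{N/(N-1)}.
\]
\end{corollary}

\begin{proof}
List the queries round by round. The resulting schedule satisfies (S1) and (S2). Let $a_0$ be the common value of $u$ at the workers' last queries of the previous round. Let $a_j$ be its value at their $j$th queries of the current round. By \eqref{eq:u},
\[
a_{j+1}=\frac qNa_j+\frac{q(N-1)}Na_0 ,
\]
so $a_K=\rho_Ka_0$. An output that sees the whole round has the value $qa_K$. Finally, Bernoulli's inequality gives $1/\rho_\infty=1+\frac N{N-1}(1/q-1)\le q^{-N/(N-1)}$.
\end{proof}

Since $\rho_1=q$, local steps improve the exponent per communication round by a factor of at most $N/(N-1)$.

\section{Conclusion}\label{sec:conclusion}
For the high-dimensional Gaussian Lasso, the recursion \eqref{eq:u} describes the best possible convergence under every delay schedule, and an inertial aggregated gradient method attains it up to a constant factor. This supports the observation of \cite{ZPZZ} that inertia is useful on such problems, although the optimal method applies it separately for each worker.

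The results take $d\to\infty$ before $k\to\infty$, so they do not describe arbitrarily long runs on one finite instance. They assume independent Gaussian entries, and the tuning uses the distribution of the data. Unregularized problems without noise fall outside Assumption~\ref{as:h}. Finite-dimensional bounds, correlated data and tuning from the observed gradients remain open.

\end{document}
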